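\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Definition}[theorem]{Definition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{\bf\Large On the Number of Primitives in Time-optimal Trajectories\\ for a Car-like Robot with One Trailer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorems of Dubins and of Reeds and Shepp reduce optimal motion planning for a car to finitely many types of paths. We prove a theorem of this kind for a car-like robot with one trailer, in the model studied by Chitsaz: the hitch has unit length, the linear and angular velocities lie in $[-1,1]$, and there are no state constraints. Every time-optimal trajectory whose angular velocity is neither identically $1$ nor identically $-1$ consists of at most 471 circular arcs, rotations in place, straight segments and arcs of elastica. Any two configurations are joined by an optimal trajectory with at most 472 such primitives, and the minimum time is a subanalytic function. The constants are not claimed to be sharp. We also show that an elastica never joins a straight segment along an optimal trajectory, and that there are arbitrarily distant goals for which no optimal trajectory contains a straight segment. This corrects the earlier description.
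\end{abstract}

\section{Introduction}
A list of the motion primitives allowed by the Pontryagin Maximum Principle does not by itself make optimal planning a finite dimensional problem. One must also know that an optimal trajectory switches finitely often, and that the number of switches has a bound independent of the endpoints. For a car without a trailer, both facts are classical.

For a car with one trailer, Chyba and Sekhavat \cite{CS} began the study of extremals. Chitsaz \cite{Chi} integrated the regular and singular primitives and recognized planar elastica among the latter, but did not bound the number of primitives. We supply such a bound. Unless its angular velocity is identically $1$ or identically $-1$, an optimal trajectory has at most five primitives between consecutive zeros of the switching function of the linear velocity, and at most 471 in all (Theorem \ref{thm:main}). The exceptional trajectories can be arbitrarily irregular, but each can be replaced by an equally fast one with at most 472 primitives (Theorem \ref{thm:family}). To our knowledge, this is the first finite sufficient family for the problem.

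The proof plays two restrictions against each other. An explicit maneuver shows that an optimal trajectory loses at most $3\pi$ units of time relative to straight motion of the trailer. The second variation shows that it cannot contain three separate intervals of a certain kind, which we call \emph{blocks}. Repeated switching forces either a loss of time or a block.

We also correct two assertions of \cite{Chi}. The merging curves described there do not reach their line in finite time, and optimal trajectories to distant goals need not contain a straight segment (Theorem \ref{thm:straight}).

\subsection{Related Work.}
Finite sufficient families for a car alone are due to Dubins \cite{Dub} and to Reeds and Shepp \cite{RS}. Sussmann and Tang \cite{ST} recovered them by geometric control. Ardentov \cite{Ard} surveyed the trailer problem, recorded that the characterization of its time-optimal trajectories was open, and treated a sub-Riemannian variant by nilpotent approximation. Elastica also arise as shortest bicycle paths when there is no bound on the curvature \cite{ABLMS}.

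The results closest in form to ours concern nilpotent systems with a square control set. Barilari, Boscain, Le Donne and Sigalotti \cite{BBLS} obtained a bound of seven arcs for the Heisenberg, Grushin and Martinet structures, with an exception like ours, and deduced that the spheres are semianalytic. Ardentov, Le Donne and Sachkov \cite{ALS} bounded the number of switchings on the Cartan group. Our system is not nilpotent and has no dilations, so both short and long trajectories need attention.

We borrow the variation of switching times from Agrachev and Gamkrelidze \cite{AG}. The use of a penalty to obtain a second order condition without uniqueness of the adjoint follows Arutyunov \cite{Aru}. The functions $P$ and $R$ below are suggested by the known relation between the trailer equation and hyperbolic geometry; see \cite{BLPT}.

\section{Problem Specification}
Given $q_0,q_g\in\mathbb R^2\times S^1\times S^1$, we minimize $T$ subject to $q(0)=q_0$, $q(T)=q_g$ and
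\begin{equation}\label{eq:sys}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,\qquad \dot\beta=\omega-v\sin\beta .
\end{equation}
Here $q=(x,y,\theta,\beta)$, and the control $u=(v,\omega)\in[-1,1]^2$ is measurable. Controls that agree almost everywhere are identified. The system is controllable (Section \ref{sec:loss} gives a maneuver), so the minimum time $d(q_0,q_g)$ is attained by Filippov's theorem.

Put $z=x+iy$, and let $\langle\cdot,\cdot\rangle$ be the Euclidean product in $\mathbb C$. The trailer has heading $\psi=\theta-\beta$ and position $\zeta=z-e^{i\psi}$, and
\begin{equation}\label{eq:trailer}
\dot\psi=v\sin\beta,\qquad \dot\zeta=v\cos\beta\,e^{i\psi}.
\end{equation}

\begin{Definition}
A \emph{primitive} is a motion with constant $v$ of one of four kinds:
\begin{itemize}
\item an \emph{arc} $C$: $v=\pm1$, and $\omega\equiv1$ or $\omega\equiv-1$;
\item a \emph{spin}: $v=0$, and $\omega\equiv1$ or $\omega\equiv-1$;
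\item a \emph{segment} $S$: $v=\pm1$ and $\omega\equiv0$;
\item an \emph{elastica} $E$: $v=\pm1$, $0<|\omega|\le1$ and $\dot\omega=v\omega\cos\beta$.
\end{itemize}
A trajectory is \emph{constant-turn} if $\omega\equiv1$ on $[0,T]$ or $\omega\equiv-1$ on $[0,T]$.
\end{Definition}

A constant-turn trajectory with $T\le\pi$ is optimal for every measurable $v$, because $\theta$ cannot reach its goal sooner. Such trajectories must therefore be excluded from any bound that applies to every optimal trajectory.

\section{Pontryagin Maximum Principle}
Write (\ref{eq:sys}) as $\dot q=F(q,u)=vX(q)+\omega Y(q)$. By the Maximum Principle \cite{PMP}, an optimal trajectory has an \emph{adjoint}: a nonzero solution $\lambda=(\lambda_x,\lambda_y,\lambda_\theta,\lambda_\beta)$ of $\dot\lambda=-\lambda\,\partial_qF$ such that $u(t)$ maximizes $\lambda\cdot F(q,\cdot)$ for almost every $t$. As in \cite{Chi}, $c=c_1+ic_2=\lambda_x+i\lambda_y$ is constant and $\lambda_\theta=c_1y-c_2x+c_3$. Set $\mu=\lambda_\beta$, $a=\mu\sin\beta$, and
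\begin{equation}
\phi_v=\langle c,e^{i\theta}\rangle-a,\qquad \phi_\omega=\lambda_\theta+\mu,\qquad \kappa=\mu\cos\beta-\langle c,ie^{i\theta}\rangle .
\end{equation}
The maximum condition reads $v\phi_v=|\phi_v|$ and $\omega\phi_\omega=|\phi_\omega|$. Direct computation gives
\begin{gather}
\dot\phi_v=-\omega\kappa,\qquad \dot\phi_\omega=v\kappa,\qquad \dot\kappa=\omega\phi_v+v\mu,\label{eq:sw}\\
\dot\mu=v\mu\cos\beta,\qquad \dot a=\omega\mu\cos\beta,\label{eq:mu}\\
|c|^2=(\phi_v+a)^2+(\kappa-\mu\cos\beta)^2.\label{eq:c}
\end{gather}
Hence $H=|\phi_v|+|\phi_\omega|$ is constant, and $\mu$ vanishes either identically or nowhere.

Suppose $H=0$. An optimal control is nonzero almost everywhere, so (\ref{eq:sw}) gives $\kappa\equiv0$ and $v\mu\equiv0$. Since $\lambda\ne0$, we have $\mu\neq0$ and $v\equiv0$. Optimality then makes the trajectory a single spin.

From here through Theorem \ref{thm:main}, \emph{the trajectory is optimal and is not constant-turn}. We may therefore scale any adjoint so that $H=1$. The reflection that changes the signs of $y,\theta,\beta,\omega$ also changes the sign of $\mu$, so we may assume $\mu>0$ or $\mu\equiv0$. Put
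\[
w=|\phi_v|=1-|\phi_\omega|.
\]

\begin{Definition}
A \emph{run} is a component of $\{w>0\}$, and a \emph{stop} is a component of $\{w=0\}$. A stop is \emph{upper} if $\phi_\omega=1$ on it and \emph{lower} if $\phi_\omega=-1$. A run is \emph{long} if it has a lower stop at each end.
\end{Definition}

On a run, $v=\pm1$ is constant, $\phi_\omega$ is $C^1$, and almost everywhere
\begin{equation}\label{eq:run}
\ddot\phi_\omega=\omega w+\mu .
\end{equation}

\section{Regular Primitives}
Where neither switching function vanishes, the robot follows an arc. On any arc inside a run, (\ref{eq:sw}) and (\ref{eq:mu}) give
\begin{equation}\label{eq:arc}
\ddot w+w=-\omega\mu,\qquad \ddot\mu=\mu-v\omega a=\text{const}.
\end{equation}
If the arc begins or ends at a time $k$ with $w(k)=0$, then along it
\begin{equation}\label{eq:flank}
w(k\pm\sigma)=|\kappa(k)|\sin\sigma-\omega\int_0^\sigma\mu(k\pm\tau)\sin(\sigma-\tau)\,d\tau .
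\end{equation}

Let $\mu>0$. Suppose that a run contains an interval with $\phi_\omega<0$ inside and $\phi_\omega=\dot\phi_\omega=0$ at both ends. Translate time so that the interval is $[-s,s]$. At its ends $w=1$, $\dot w=0$ and $\ddot w=\mu-1\le0$, and (\ref{eq:c}) becomes
\[
|c|^2=1+2va+\mu^2=(1-\mu)^2+2\ddot\mu .
\]
Thus $\mu(s)=\mu(-s)$, and the polynomial $\mu$, of degree at most two, is even. The odd part of $w$ solves the homogeneous equation with zero Cauchy data at $s$, so $w$ is even too. Since $\dot\mu(0)=0$, we have $\cos\beta(0)=0$. With $B=\mu(0)$, (\ref{eq:arc}) leaves two possibilities: $\mu\equiv B$ or $\mu=B(1+t^2)$.

In the first case $\beta$ is constant and $w=B+(1-B)\cos(t+s)$ with $B<1$. Then $s=\pi$ and $q(s)=q(-s)$, which contradicts optimality.

In the second case $w=B(t^2-1)+A\cos t$, and $A>0$ because $w(0)>0$. The conditions at $s$ give $2Bs=A\sin s$ and $2B\le A\cos s$. Hence $0<\sin s\le s\cos s$, which forces $s>2\pi$ and $A>4\pi B$. But then $w(\pi)=B(\pi^2-1)-A<0$. Both cases are impossible, which proves the next lemma.

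\begin{lemma}\label{lem:double}
If $\mu>0$, no run contains an interval with $\phi_\omega<0$ inside and $\phi_\omega=\dot\phi_\omega=0$ at both ends.
\end{lemma}

\section{Singular Primitives}

\paragraph*{Zeros of $\phi_\omega$ when $\mu>0$.}
If $\phi_\omega\equiv0$ on an interval, then (\ref{eq:run}) gives the singular control of \cite{CS,Chi},
\begin{equation}\label{eq:sing}
\omega=-\mu=c_1y-c_2x+c_3 .
\end{equation}
By (\ref{eq:mu}) the motion is an elastica. Its curvature is an affine function of position, which explains the name.

On a run, $\phi_\omega$ is strictly convex wherever it is positive. The part of the run where $\phi_\omega\le0$ is therefore an interval. Zeros interior to this interval are double, and by Lemma \ref{lem:double} they form an interval. Consequently $\omega$ takes along the run the values
\begin{equation}\label{eq:pattern}
1,\quad -1,\quad -\mu,\quad -1,\quad 1
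\end{equation}
in this order, some of them possibly absent.

\paragraph*{Zeros of $\phi_v$ when $\mu>0$.}
On a component of $\{\phi_\omega>0\}$, put $G=\frac12(\phi_v^2+\kappa^2)+\mu w$. Almost everywhere $\dot w=v\dot\phi_v=-v\kappa$, so $\dot G=\dot\mu w$ and $|\dot G|\le G$. If $G$ vanished somewhere, then $\phi_\omega\equiv1$ on the component, which would be all of $[0,T]$. The trajectory would be constant-turn. Hence $G>0$, every upper stop is a simple zero of $\phi_v$, and by compactness there are finitely many of them.

On a long run, $\omega$ is negative and bounded away from zero by (\ref{eq:pattern}). With $-\theta$ as the independent variable, (\ref{eq:sw}) gives
\[
w'=v\kappa,\qquad w''+w=\mu/|\omega|>0 .
\]
Initially $w=0$ and $w'\ge0$. By variation of constants, $w$ remains positive until $\theta$ has decreased by more than $\pi$. So there are finitely many long runs, and hence finitely many runs and stops. On a lower stop of positive length, (\ref{eq:sw}) gives $\kappa\equiv0$ and $v\equiv0$, so the motion is a spin.

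\paragraph*{The case $\mu\equiv0$.}
These are the extremals of the car without a trailer \cite{ST}. Here $w=|\langle c,e^{i\theta}\rangle|$ and $w^2+\kappa^2=|c|^2$. Since $\phi_\omega$ must vanish somewhere, $|c|\ge1$. On a component of $\{\phi_\omega\ne0\}$, the angle $\theta$ is strictly monotone and $w<1$. Thus $w$ has at most one zero there, and the component consists of at most two arcs.

If $|c|>1$, all zeros of $\phi_\omega$ are simple. If $|c|=1$, they occur exactly when $e^{i\theta}=\pm c$, so a component bounded by two zeros has length $\pi$. In both cases there are finitely many components. An interval of zeros is a segment by (\ref{eq:run}). On a run, $|\phi_\omega|$ is strictly convex where it is positive, so its zeros form an interval. We collect these facts.

\begin{lemma}\label{lem:finite}
The trajectory is a finite concatenation of primitives. If $\mu>0$, each run has the form $CCECC$, each upper stop is a simple zero of $\phi_v$, each lower stop is a point or a spin, and $\theta$ changes by more than $\pi$ on each long run. If $\mu\equiv0$, each run has the form $CSC$ and each stop is a point. In both words, letters may be absent.
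\end{lemma}

\section{Lost Time}\label{sec:loss}
Choose a unit vector $\mathbf e$ with $\zeta(T)-\zeta(0)=D\mathbf e$ and $D\ge0$.

\begin{Definition}
The \emph{loss} of a time interval is the integral over it of the nonnegative function $1-\langle\dot\zeta,\mathbf e\rangle$. A \emph{half-turn} is an interval on which $\theta$ changes by at least $\pi$.
\end{Definition}

\paragraph*{A comparison maneuver.}
A spin changes $\beta$ and fixes $\zeta$ and $\psi$. When $\beta=\pm\pi/2$, the control $\omega=v\sin\beta$ pivots the trailer: it changes $\psi$ at unit rate in either direction and fixes $\zeta$ and $\beta$. We can therefore reach $q_g$ as follows.
\begin{enumerate}
\item Spin to the nearer of $\beta=\pm\pi/2$, and pivot to $e^{i\psi}=\pm\mathbf e$.
\item Spin to $\beta=0$, and drive the distance $D$ in the direction $\mathbf e$.
\item Spin to whichever of $\pm\pi/2$ is nearer to $\beta(T)$, pivot to $\psi(T)$, and spin to $\beta(T)$.
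\end{enumerate}
The four spins take at most $2\pi$. The total pivoting times for the two choices $\pm\mathbf e$ add up to $2\pi$, so one of them is at most $\pi$. Hence $T\le D+3\pi$; that is, $[0,T]$ has loss at most $3\pi$.

Since $|z-\zeta|=1$, we also have $\int_0^T(1-\langle\dot z,\mathbf e\rangle)\,dt\le3\pi+2$. On a half-turn, for any unit vector $\mathbf e$,
\begin{equation}\label{eq:half}
\int(1-\langle\dot z,\mathbf e\rangle)\,dt\ge\int\bigl(1-|\langle e^{i\theta},\mathbf e\rangle|\bigr)|\dot\theta|\,dt\ge\pi-2 .
\end{equation}
Note that $11(\pi-2)>3\pi+2$.

\paragraph*{Two sources of loss.}
We have $|\dot\zeta|\le|\cos\beta|$ and $|\dot\beta|\le1+|\sin\beta|$. So the loss between a zero of $\sin\beta$ and a zero of $\cos\beta$ is at least
\[
\int_0^{\pi/2}\frac{1-\cos\beta}{1+\sin\beta}\,d\beta=1-\ln2 .
\]

Next suppose that $v=\pm1$ on $(k-\frac12,k)$ and $v=\mp1$ on $(k,k+\frac12)$. From (\ref{eq:trailer}) and $|\dot\beta|\le2$ we get $|\psi(k+\sigma)-\psi(k-\sigma)|\le2\sigma^2$ for $0\le\sigma\le\frac12$. Write $\dot\zeta=vg$, where $g=\frac12(e^{i\theta}+e^{i(2\psi-\theta)})$. Then $|g(k+\sigma)-g(k-\sigma)|\le2\sigma+2\sigma^2$, and integration gives $|\zeta(k+\frac12)-\zeta(k-\frac12)|\le\frac13$. We have proved the following.

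\begin{lemma}\label{lem:loss}
The total loss is at most $3\pi$, and there are at most ten half-turns with disjoint interiors. An interval has loss at least $\Lambda=2(1-\ln2)=0.613\ldots$ in each of these cases:
\begin{enumerate}
\item[(i)] $\sin\beta=0$ at both ends and $\cos\beta$ vanishes inside;
\item[(ii)] it contains two adjacent intervals of length $\frac12$, with $v=1$ on one and $v=-1$ on the other.
\end{enumerate}
\end{lemma}

\section{Second Variation}

\begin{Definition}
The \emph{nodes} $t_1<\dots<t_n$ are the jumps of $u$ in $(0,T)$.
\end{Definition}

The nodes are finite in number by Lemma \ref{lem:finite}, and they do not depend on the adjoint. Let $u_j^\pm=(v_j^\pm,\omega_j^\pm)$ be the one-sided limits of $u$ at $t_j$, and let $F_j^\pm=F(\cdot,u_j^\pm)$. The vectors $u_j^\pm$ are distinct and both satisfy $v\phi_v+\omega\phi_\omega=1$, so they are linearly independent.

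We work in the covering space $\mathbb R^4$ with coordinates $(x,y,\theta,\psi)$. In these coordinates
\[
X=(\cos\theta,\sin\theta,0,\sin(\theta-\psi)),\qquad Y=\partial_\theta,\qquad \lambda=(c_1,c_2,\phi_\omega,-\mu).
\]
For $\alpha=(\alpha_j^\pm)\in\mathbb R^{2n}$, follow the control $u$ from $q_0$, and at each $t_j$ apply the map
\begin{equation}\label{eq:jump}
\exp(\alpha_j^+F_j^+)\circ\exp(\alpha_j^-F_j^-).
\end{equation}
Denote the endpoint by $\E(\alpha)$.

\paragraph*{Choice of the adjoint.}
Assume $n\ge1$, and fix a small $\delta>0$. For a control $\tilde u$ on $[0,T]$, let $\E_\delta(\alpha,\tilde u)$ be the endpoint of
\[
\dot q=\Bigl(1+\delta^{-1}\sum_j\bigl(\alpha_j^-\mathbf 1_{[t_j-\delta,t_j]}+\alpha_j^+\mathbf 1_{[t_j,t_j+\delta]}\bigr)\Bigr)F(q,\tilde u),\qquad q(0)=q_0 .
\]
If $|\alpha|\le\delta/2$, this point can be reached by (\ref{eq:sys}) in time $T+\Sigma(\alpha)$, where $\Sigma(\alpha)=\sum_j(\alpha_j^-+\alpha_j^+)$. Over such $\alpha$ and all admissible $\tilde u$, minimize
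\[
J_m=\Sigma(\alpha)+|\alpha|^4+\|\tilde u-u\|_{L^2}^2+\tfrac m2\,|\E_\delta(\alpha,\tilde u)-q(T)|^2 .
\]
The set of controls is weakly compact and $\E_\delta$ is weakly continuous, so there is a minimizer $(\alpha_m,u_m)$. Comparison with $(0,u)$ gives $J_m(\alpha_m,u_m)\le0$. Every weak limit point as $m\to\infty$ therefore reaches $q(T)$, and has $\Sigma\ge0$ by optimality. The same inequality now gives $\alpha_m\to0$ and $u_m\to u$ in $L^2$.

Let $(p_m^0,p_m)$ be the unit vector in the direction of $\bigl(1,\,m(q(T)-\E_\delta(\alpha_m,u_m))\bigr)$, and pass to a limit $(p^0,p)$. The first order condition in $\alpha$ gives $p^0\Sigma=p\cdot d_\alpha\E_\delta(0,u)$, so $p\ne0$. Let $\lambda$ solve the adjoint equation with $\lambda(T)=p$. The first order condition in $\tilde u$ gives
\[
\int_0^T\lambda\cdot F(q,\tilde u-u)\,dt\le0
\]
for every admissible $\tilde u$. This is the maximum condition, so $\lambda$ is an adjoint.

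The second order condition in $\alpha$ gives $p_m\cdot d_\alpha^2\E_\delta(\alpha_m,u_m)[h,h]\le o(1)|h|^2$ for $h$ in the kernel of $d_\alpha\E_\delta(\alpha_m,u_m)$. These kernels have codimension at most four. A subsequence of them converges to a subspace of $\ker d_\alpha\E_\delta(0,u)$ on which $p\cdot d^2_\alpha\E_\delta(0,u)\le0$.

Finally, let $\delta\to0$. The flow across $[t_j,t_j+\delta]$ is the time-one flow of $(\delta+\alpha_j^+)F(\cdot,u(t_j+\delta s))$, $0\le s\le1$, and there is a similar formula on the left. Hence the derivatives of $\E_\delta(\cdot,u)$ at $0$ converge to those of $\E$. Normalize $|p|=1$, and take limits of $p$ and of the subspaces once more. This proves the next lemma, which is trivial when $n=0$.

\begin{lemma}\label{lem:index}
There are an adjoint $\lambda$ and a subspace of $\ker d\E(0)$, of codimension at most four in $\mathbb R^{2n}$, on which the quadratic form $Q=\lambda(T)\cdot d^2\E(0)$ is nonpositive.
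\end{lemma}

From now on we use this adjoint, scaled and reflected so that $H=1$ and $\mu\ge0$.

\paragraph*{Variations that preserve $\theta$.}
For $\varepsilon\in\mathbb R^n$, put $\Delta_j=v_j^+\omega_j^--v_j^-\omega_j^+$ and
\[
\alpha_j^-=-\omega_j^+\varepsilon_j/\Delta_j,\qquad \alpha_j^+=\omega_j^-\varepsilon_j/\Delta_j .
\]
Then $\alpha_j^-F_j^-+\alpha_j^+F_j^+=\varepsilon_jX$, and (\ref{eq:jump}) has the expansion
\[
q\mapsto q+\varepsilon_jX+\frac{\varepsilon_j^2}{2}\Bigl(DX\cdot X-\frac{\omega_j^+\omega_j^-}{\Delta_j}\,\partial_\theta X\Bigr)+O(\varepsilon_j^3).
\]
The angle $\theta$ is unchanged. The first variation $\eta$ of $\psi$ starts at zero, jumps by $\varepsilon_j\sin\beta$ at $t_j$, and satisfies $\dot\eta=-v\eta\cos\beta$ elsewhere. Thus $\xi=\mu\eta$ is piecewise constant, with jumps $a(t_j)\varepsilon_j$.

Between nodes, the product of $\lambda$ with the second variation of $q$ has derivative $v\lambda\cdot\partial_\psi^2X\,\eta^2=v\mu\eta^2\sin\beta$. Its jumps follow from the expansion above and from $\lambda\cdot\partial_\theta X=-\kappa$. Adding the contributions gives
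\begin{equation}\label{eq:Q}
Q=\int_0^Tv\mu\eta^2\sin\beta\,dt+\sum_j\Bigl[\varepsilon_j\cos\beta(t_j)\bigl(\xi(t_j-)+\xi(t_j+)\bigr)+\gamma_j\varepsilon_j^2\Bigr],
\end{equation}
where $\gamma_j=\omega_j^+\omega_j^-\kappa(t_j)/\Delta_j$.

If $\kappa(t_j)=0$, then $\gamma_j=0$. Otherwise exactly one switching function vanishes at $t_j$, and its zero is simple. The signs in (\ref{eq:sw}) then give
\begin{equation}\label{eq:gamma}
\gamma_j=\tfrac12|\kappa(t_j)|\ \text{ if }\phi_\omega(t_j)=0,\qquad \gamma_j=-\tfrac12|\kappa(t_j)|\ \text{ if }\phi_v(t_j)=0 .
\end{equation}

This settles the case $\mu\equiv0$, in which $Q=\sum\gamma_j\varepsilon_j^2$. Suppose $|c|>1$ and $n\geq1$. The $\theta$ component of $d\E(0)$ is nonzero, so the subspace of Lemma \ref{lem:index} has codimension at most three in its kernel. Hence $\phi_\omega$ has at most three zeros in $(0,T)$, and there are at most eight arcs. If $|c|=1$, Lemma \ref{lem:loss} allows at most ten components of $\{\phi_\omega\ne0\}$ besides those containing $0$ or $T$. This gives at most 24 arcs and 11 segments.

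\begin{lemma}\label{lem:zero}
If $\mu\equiv0$, the trajectory has at most 35 primitives.
\end{lemma}

\paragraph*{Blocks.}
Now let $\mu>0$, and define
\begin{equation}\label{eq:P}
I(t)=\int_0^t\frac{v\sin\beta}{\mu}\,d\tau,\qquad P=I-\frac{\cot\beta}{\mu}.
\end{equation}
Wherever $\sin\beta\ne0$, differentiation gives
\begin{equation}\label{eq:Pdot}
\dot P=\omega\mu/a^2 .
\end{equation}
Geometrically, $P$ is the center of the geodesic tangent to the curve $(I,1/\mu)$ in the hyperbolic half-plane.

\begin{Definition}
A \emph{cusp} is a node with $\phi_v=0$ and $\kappa\ne0$. All other nodes are \emph{free}; they have $\gamma_j\ge0$. A time is \emph{aligned} if $\sin\beta=0$. At a non-aligned node, put $r=|\kappa|/(2a^2)$ for a cusp and $r=0$ for a free node. A \emph{block} is an interval $[s,t]$ between non-aligned nodes which either contains an aligned free node or satisfies
\[
P(t)-P(s)>r(s)+r(t).
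\]
\end{Definition}

Suppose there are three blocks $[s_k,s_k']$ that are disjoint except possibly for common free endpoints. Given $\xi_1,\xi_2,\xi_3\in\mathbb R$, choose $\varepsilon$ at their endpoints so that $\xi=\xi_k$ on the $k$th block and $\xi=0$ elsewhere. In each block that contains an aligned free node, put $\varepsilon=M_k\xi_k\cos\beta$ at one such node. This does not change $\xi$. Set $M_k=0$ for the other blocks, and $\varepsilon=0$ at all remaining nodes.

At a non-aligned node, the first term in the bracket of (\ref{eq:Q}) equals $\mu^{-1}\cot\beta\,\bigl(\xi(t_j+)^2-\xi(t_j-)^2\bigr)$. Discarding the terms $\gamma_j\varepsilon_j^2$ at free nodes, we obtain
\[
Q\ge\sum_{k=1}^3\bigl(P(s_k')-P(s_k)-r(s_k)-r(s_k')+2M_k\bigr)\xi_k^2 .
\]
If the available $M_k$ are large, $Q$ is positive definite on this three dimensional space.

This space lies in the kernel of the $(\theta,\psi)$ component of $d\E(0)$. That component has rank two, as the variations $X$ and $Y$ at a non-aligned node show. The subspace of Lemma \ref{lem:index} thus has codimension at most two in the same kernel, and meets our space nontrivially. This contradiction proves the following.

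\begin{lemma}\label{lem:blocks}
There are no three blocks that are pairwise disjoint except possibly for common free endpoints.
\end{lemma}

\section{Number of Primitives}
We continue to assume $\mu>0$. By (\ref{eq:pattern}) and Lemma \ref{lem:finite}, $[0,T]$ is a finite alternating union of maximal closed intervals on which $\omega=1$ and on which $\omega<0$.

\begin{Definition}
These are the \emph{left} and \emph{right} intervals, respectively, and their common endpoints are \emph{inflections}. A \emph{mark} is an aligned time in a closed left interval. The marks cut $[0,T]$ into closed \emph{cells}, and they cut the left intervals into closed \emph{pieces}. A cell is \emph{cheap} if both its ends are marks and its loss is less than $\Lambda$.
\end{Definition}

There are finitely many marks, since $\dot\beta\ge\frac12$ near each of them within its left interval. An inflection has $\phi_\omega=0$, so it is a free node. An inflection in the interior of a cell is not aligned. By (\ref{eq:Pdot}), \emph{a left interval that lies between two inflections and contains no mark is a block}.

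\paragraph*{Stops in a piece.}
Let $k_1<\dots<k_m$ be the stops in a piece. All are upper stops. By (\ref{eq:flank}) with $\omega=1$, consecutive ones are less than $\pi$ apart. Call $k_j$ \emph{good} if $1<j<m$ and both adjacent gaps are at most $\pi/2$.

At most four stops fail to be good. To see this, let $m\ge5$. At every stop $\langle c,e^{i\theta}\rangle=a$, and $a$ has a fixed nonzero sign inside the piece. In particular $c\ne0$. The angles at which $\langle c,e^{i\theta}\rangle$ has that sign or vanishes form closed intervals of length $\pi$, separated by gaps of length $\pi$. Since $\dot\theta=1$, all the $\theta(k_j)$ lie in one of these intervals. Hence $k_m-k_1\le\pi$, and at most one gap exceeds $\pi/2$.

Let $k_j$ be good, and let $\ell_-$ and $\ell_+$ be the integrals of $\mu$ over the preceding and following gaps. If the gap on the side $\pm$ has length $\sigma\le\pi/2$, then (\ref{eq:flank}) gives
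\[
|\kappa(k_j)|=\int_0^\sigma\mu(k_j\pm\tau)\frac{\sin(\sigma-\tau)}{\sin\sigma}\,d\tau<\ell_\pm .
\]
Use the variable $\rho=\int_{k_j}^t\mu\,d\tau$. By (\ref{eq:mu}),
\[
\frac{d^2a}{d\rho^2}=-\frac{\sin\beta\,(1-v\sin\beta)}{\mu},
\]
so $|a|$ is concave in $\rho$ on the piece. It is nonnegative at $\rho=-\ell_-$, and therefore $|a|\le|a(k_j)|(1+\rho/\ell_-)$ for $\rho\ge0$. With (\ref{eq:Pdot}), this yields
\[
\int_{k_j}^{k_{j+1}}\dot P\,dt=\int_0^{\ell_+}\frac{d\rho}{a^2}\ge\frac1{a(k_j)^2}\,\frac{\ell_-\ell_+}{\ell_-+\ell_+}>r(k_j).
\]
The same bound holds on $[k_{j-1},k_j]$.

Since $\dot P>0$ inside the piece, two good stops with another stop between them bound a block. So do a good stop and a non-aligned inflection at an end of the piece. Nine good stops would give three disjoint blocks. Lemma \ref{lem:blocks} now has the following consequence.

\begin{lemma}\label{lem:piece}
A piece with $g$ good stops consists of at most $5+g$ arcs, and $g\le8$. Among the pieces that have a non-aligned inflection as an endpoint, at most two have $g>0$.
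\end{lemma}

\paragraph*{Cheap cells.}
On a cheap cell $\cos\beta\ne0$, by Lemma \ref{lem:loss}(i). The symmetry $(\theta,\beta,v)\mapsto(\theta+\pi,\beta+\pi,-v)$ preserves cells, losses and blocks. We may therefore assume that $|\beta|<\pi/2$ on the cell, with $\beta=0$ at both ends. The angle $\beta$ can cross zero only upward on a left interval, and only downward on a right interval. Hence \emph{every cheap cell has an inflection in its interior}.

We claim that \emph{a cheap cell contains a block if neither of its ends is an inflection}. Such a cell begins and ends with pieces. If it contains two right intervals, then a left interval between them is a block. So assume it contains just one right interval $[s,t]$. Then $\beta(s)>0>\beta(t)$, and $\beta$ has a unique zero $t^*$ in $(s,t)$.

\emph{Case 1: $[s,t]$ contains no cusp.} If $t^*$ is a node, it is aligned and free, and $[s,t]$ is a block. Otherwise let $s'<t^*<t'$ be the adjacent nodes. They lie in $[s,t]$ and are free, and $v\in\{-1,0,1\}$ is constant between them. On $[s',t']$ define
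\[
R=I-\frac{v\cos\beta}{\mu(1+v\sin\beta)} .
\]
Recalling that $\omega=-1$ if $v=0$, we compute
\[
\dot R=\frac{1+\omega}{\mu(1+v\sin\beta)}\ge0,\qquad R-P=\frac{\cot\beta}{\mu(1+v\sin\beta)} .
\]
Thus $P(s')<R(s')\le R(t')<P(t')$, and $[s',t']$ is a block.

\emph{Case 2: $[s,t]$ contains a cusp $k$.} We first show that $[s,t]$ is short. Let $\sigma_\pm$ be the least $\sigma>0$ with $w(k\pm\sigma)\in\{0,1\}$. Since $w(s)=w(t)=1$, the interval $[k-\sigma_-,k+\sigma_+]$ lies in $[s,t]$. Formula (\ref{eq:flank}) holds on it with $\omega=-1$, and its right side has positive derivative for $0\le\sigma<\pi/2$.

By Lemma \ref{lem:loss}(ii), one of $\sigma_\pm$ is less than $\frac12$. The two possibilities are treated alike, so let $\sigma_-<\frac12$. Then $w(k-\sigma_-)=1$. Put $\sigma_0=\frac12+\frac\pi6$. For $0\le\tau\le\sigma_-$, the bound $|\dot\mu|\le\mu$ gives
\[
\mu(k+\tau)\sin(\sigma_0-\tau)\ge\tfrac12e^{-2\tau}\mu(k-\tau)\ge(\tfrac12-\tau)\mu(k-\tau)\ge\mu(k-\tau)\sin(\sigma_--\tau)
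\]
whenever $k+\tau\le T$. If $\sigma_+\ge\sigma_0$, then (\ref{eq:flank}) would give $w(k+\sigma_0)>w(k-\sigma_-)=1$, which is impossible. Hence $\sigma_+<\sigma_0$, and $w$ reaches $1$ with nonzero slope at both times $k\pm\sigma_\pm$. So $\phi_\omega$ changes sign at these times, which must be $s$ and $t$. Therefore
\begin{equation}\label{eq:short}
t-s<1+\pi/6<\pi/2 .
\end{equation}

Suppose that $P(t)\le P(s)$. Since $P\to+\infty$ as time decreases to $t^*$, there is $t'\in(t^*,t]$ with $P(t')=P(s)$. Put
\[
\vartheta=\arctan\bigl(\mu\,(I-P(s))\bigr),\qquad \chi=\beta+\vartheta .
\]
At $s$ and $t'$ we have $\tan\vartheta=\cot\beta$, so $\chi(s)=\pi/2$ and $\chi(t')=-\pi/2$. On the other hand,
\[
\dot\vartheta=v\cos\vartheta\sin\chi,\qquad \dot\chi=\omega+v\sin\vartheta\cos\chi,
\]
so $|\dot\chi|\le2$ and $t'-s\ge\pi/2$. This contradicts (\ref{eq:short}). Thus $[s,t]$ is a block, and the claim is proved.

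Now suppose there are seven cheap cells. Number them in order, and choose an inflection $b_j$ in the interior of the $j$th. Let $j\in\{2,4,6\}$. If an end of the $j$th cell is an inflection, it is an aligned free node, and $[b_{j-1},b_{j+1}]$ is a block. Otherwise the cell contains a block by the claim. These three blocks contradict Lemma \ref{lem:blocks}, so there are at most six cheap cells.

Since $16\Lambda>3\pi$, at most fifteen cells have loss at least $\Lambda$. At most two cells have an end that is not a mark. Adding the three counts gives the next lemma.

\begin{lemma}\label{lem:cells}
There are at most 23 cells.
\end{lemma}

\paragraph*{The count.}
A right interval that contains $l$ long runs contains at most $l+1$ stops. Each stop contributes at most one spin. By (\ref{eq:pattern}), each of the at most $l+2$ remaining parts contributes at most three primitives. The interval therefore has at most $7+4l$ primitives. Long runs are half-turns, so the sum of all the numbers $l$ is at most ten.

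A cell that is a single piece has at most 13 primitives, by Lemma \ref{lem:piece}. Any other cell consists, for some $j\ge0$, of $j+1$ right intervals, $j$ left intervals between them, and at most two further pieces. The $j$ left intervals are blocks, so the sum of all the numbers $j$ is at most two. Every piece in such a cell has a non-aligned inflection as an endpoint, so these cells contain at most 16 good stops altogether.

Apart from the contributions of good stops and long runs, such a cell has at most $5(j+2)+7(j+1)=17+12j$ primitives. The total is at most
\[
17\cdot23+12\cdot2+16+4\cdot10=471 .
\]
Together with Lemmas \ref{lem:finite} and \ref{lem:zero}, this proves our main result.

\begin{theorem}\label{thm:main}
Every time-optimal trajectory of (\ref{eq:sys}) that is not constant-turn is a concatenation of at most 471 arcs, spins, segments and elastica. For every adjoint, each component of $\{\phi_v\ne0\}$ has the form $CCECC$ or $CSC$, with some letters possibly absent.
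\end{theorem}

\paragraph*{A finite sufficient family.}
Fix a sequence of primitive types, including the signs of the constant controls. Allow zero durations, and regard a segment as an elastica with $\omega=0$. A concatenation is then determined by its starting point, the durations, and the initial value of $\omega$ on each elastica. Its endpoint is analytic in these parameters.

If the starting point lies in a compact semianalytic set and the total duration is at most a given number, the admissible parameters form a compact set. This set is subanalytic, because the condition $|\omega|\le1$ along an elastica involves only a quantifier over a compact interval. Here and below we use the fact that bounded subanalytic sets are closed under finite unions, differences and projections \cite{BM}.

Consider now an optimal trajectory of duration $T$ with $\omega\equiv1$; reflection covers $\omega\equiv-1$. We use a familiar device of bang-bang theory and follow one fixed control for as long as possible. Let $q^s$ be the result of spinning from $q_0$ with $\omega=1$ for time $s$. Let $s^*$ be the largest $s\in[0,T]$ such that $q_g$ can be reached from $q^s$ in time $T-s$ with $\omega\equiv1$. It exists by weak compactness. If $s^*=T$, one spin suffices. Otherwise, for $s$ slightly larger than $s^*$,
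\begin{equation}\label{eq:squeeze}
T-s\le d(q^s,q_g)\le T+s-2s^* .
\end{equation}

We show that some optimal trajectory from $q^s$ to $q_g$ is not constant-turn. One with $\omega\equiv1$ would have duration congruent to $T-s$ modulo $2\pi$. By (\ref{eq:squeeze}) its duration would equal $T-s$, contrary to the choice of $s^*$. If one has $\omega\equiv-1$, then $d(q^s,q_g)+T-s$ is a multiple of $2\pi$ in $[2(T-s),2(T-s^*)]$. For $s$ close to $s^*$ it must be the right endpoint, so the upper bound in (\ref{eq:squeeze}) is attained. Spinning back to $q^{s^*}$ and continuing with $\omega\equiv1$ is then optimal as well, and is not constant-turn.

By Theorem \ref{thm:main}, each such $q^s$ is joined optimally to $q_g$ by at most 471 primitives. Let $s$ decrease to $s^*$. Compactness of the parameters gives a trajectory from $q^{s^*}$ to $q_g$ of duration $T-s^*$ with at most 471 primitives. The initial spin adds one more.

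Finally, $d$ is locally bounded. Locally it is therefore the minimum of the total duration over the fibers of finitely many analytic maps on compact subanalytic sets, so its graph is subanalytic. We have obtained the following theorem.

\begin{theorem}\label{thm:family}
Any two configurations are joined by a time-optimal trajectory of (\ref{eq:sys}) with at most 472 primitives. The minimum time $d(q_0,q_g)$ is a subanalytic function of $(q_0,q_g)$.
\end{theorem}

\section{Straight Segments}
On a segment $\omega=0$, so $\phi_\omega\equiv0$, and (\ref{eq:run}) gives $\mu=0$. By (\ref{eq:mu}), $\mu$ then vanishes on the whole trajectory, which consists of arcs and segments only. Conversely, the merging curves of \cite{Chi} have $\mu\ne0$. By (\ref{eq:sing}) they cannot meet the line $c_1y-c_2x+c_3=0$ in finite time.

Take $q_0=(0,0,0,0)$ and $q_g=(L,0,0,\beta_g)$ with $L>2$. The fields $X$, $Y$, $[X,Y]$ and $[X,[X,Y]]$ are independent everywhere. By Chow's theorem and translation invariance, there is $\beta_*\in(0,\pi)$, independent of $L$, such that $q_g$ can be reached from $(L,0,0,0)$ in time less than $\pi-2$ whenever $|\beta_g|<\beta_*$. An optimal trajectory from $q_0$ then has $T<L+\pi-2$. By (\ref{eq:half}) with $\mathbf e=1$, it contains no half-turn.

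Suppose it contains a segment. Then $\mu\equiv0$ and $|c|=1$, and the zeros of $\phi_\omega$ form a single interval. Before and after this interval, the robot turns at unit rate for times less than $\pi$. Since the initial and final headings agree, the two turns have opposite directions and a common duration $\tau\in[0,\pi)$.

It follows that $|c_2|=\sin\tau$ and $\phi_\omega(T)=-\phi_\omega(0)=\pm(1-|\cos\tau|)$. But $\phi_\omega=c_1y-c_2x+c_3$, so
\[
L\sin\tau=2(1-|\cos\tau|)\le2\sin\tau .
\]
Hence $\tau=0$. The trajectory is a single segment, and $\beta_g=0$. This proves our last result.

\begin{theorem}\label{thm:straight}
A time-optimal trajectory that contains a segment consists of arcs and segments only. There is $\beta_*>0$ such that, for all $L>2$ and $0<|\beta_g|<\beta_*$, no time-optimal trajectory from $(0,0,0,0)$ to $(L,0,0,\beta_g)$ contains a segment.
\end{theorem}

\section{Conclusion and Future Work}
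Time-optimal planning for (\ref{eq:sys}) reduces to a fixed finite list of finite dimensional problems. We have not determined the least sufficient number of primitives, and we expect it to be far below 472, since our count allows every cell to be as complicated as possible at once. Lowering the bound and selecting the optimal sequence for each goal remain open. Other hitch lengths also need further work, because the equality of the hitch length and the turning radius is used in several places, beginning with (\ref{eq:arc}).

\end{document}
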